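\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\renewcommand{\figurename}{Algorithm}
\newcommand{\algbox}[3]{\begin{figure}[tb]\centering
\fbox{\begin{minipage}{.94\textwidth}#3\end{minipage}}
\caption{#2}\label{#1}\end{figure}}

\begin{document}

\title{An exponential expected-time quantum speedup over classical backtracking for random CSPs with growing domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum backtracking is about quadratically faster than classical backtracking on each instance. Montanaro asked whether a natural input distribution can turn this into an exponential gap in expected runtime. We show that a standard model of random constraint satisfaction problems (CSPs) does so. There are $n$ variables with domains of size about $n^\alpha$, and the constraints, of any fixed arity $k\ge2$, and their allowed tuples are chosen independently. For an explicit range of parameters, in which the constraints are sparse and tight, a bounded-error quantum algorithm runs in expected polynomial time. In the same range every classical backtracking solver, with any branching heuristic and any local consistency test of fixed order, needs expected time $n^{\Omega(n)}$. At low densities we find the exact threshold for expected polynomial time, both for classical backtracking and for its square root. For $k\ge3$ the separation extends, on a smaller range, to solvers which learn nogoods. For large $k$ it extends to all resolution-based SAT solvers run on the binary encoding. These lower bounds are unconditional, but they do not cover arbitrary classical algorithms.
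\end{abstract}

\section{Introduction}

A backtracking algorithm for a constraint satisfaction problem (CSP) assigns variables one at a time, and abandons a partial assignment when it detects a conflict. Montanaro~\cite{montanaro15} showed that a backtracking tree with $T$ vertices can be searched by a quantum computer in time $\sqrt T\poly(n)$, where $n$ is the number of variables. He also pointed out that $\E[\sqrt T]$ can be polynomial while $\E[T]$ is exponential, if the input is random and $T$ has a suitably heavy tail. His example for backtracking mixes random 3-SAT formulae of many densities, with mixing weights designed to cancel the quantum runtime, and compares against one simple classical algorithm. He left open whether a natural distribution gives such a separation, and listed several reasons for doubt. In particular, the heavy tails seen in experiments often come from the choices made by the algorithm, in which case restarting removes them, and they did not seem to occur on unsatisfiable instances.

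Here we answer this question positively. The distribution is a standard product distribution, and the heavy tail belongs to the instances, so no choice of heuristic removes it.

\paragraph{The model.} Fix an arity $k\ge2$ and constants $\alpha>0$, $0<\gamma<1$ and $0<\rho\le1/2$, with $\rho$ rational. There are $n$ variables with domain $[d]=\{0,\dots,d-1\}$, where $n^\alpha\le d\le2n^\alpha$. Write
\[ A=\frac{\ln d}{\ln(1/\rho)}=\Theta(\log n),\qquad\text{so that}\qquad \rho^{-A}=d. \]
Each set of $k$ variables carries a constraint independently, with probability $\gamma An/\binom nk$. Each constraint allows each of its $d^k$ tuples independently, with probability $\rho$. The input is the list of these tables. A partial assignment is \emph{consistent} if it contains no forbidden tuple, and the task is to find a consistent complete assignment or report that there is none.

An instance with $An$ constraints has one solution on average, so $\gamma$ is the density relative to the first-moment bound for satisfiability. For $k=2$ this is Model A of the constraint satisfaction literature~\cite{gent01}. Letting the domain grow is a usual way to avoid trivially unsatisfiable instances~\cite{frieze06}, and the scaling is that of the benchmark Model RB~\cite{xu00}.

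\paragraph{Classical solvers.} As usual, we classify solvers by the way they establish unsatisfiability.
\begin{itemize}
\item A \emph{nogood derivation}~\cite{baker95,mitchell03} is a sequence of partial assignments, called nogoods, with the following property. For each nogood $y$ there is a variable $x\notin\dom y$ such that, for every $c\in[d]$, the assignment $y\cup\{x=c\}$ contains a forbidden tuple or an earlier nogood. Its size is its length. A \emph{nogood refutation} is a derivation which ends with the empty assignment. This system captures backjumping, nogood learning, restarts and local consistency.
\item A \emph{backtracking refutation} is a tree of partial assignments rooted at the empty one. Each internal vertex branches over all $d$ values of an arbitrary unassigned variable. Each leaf contains a forbidden tuple, or a nogood with a derivation of size at most $2^n$. This allows forward checking, arc consistency and local consistency of any fixed order. The size is the number of internal vertices.
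\item When $d$ is a power of two, write each variable as $\log_2d$ bits and each forbidden tuple as a clause. A \emph{resolution refutation} is an unrestricted resolution refutation of this formula, and its size is its number of clauses. This system captures conflict-driven clause learning~\cite{beame04}.
\end{itemize}
A \emph{solver} is a classical algorithm which is correct on each instance with probability at least $2/3$. It is a backtracking, nogood or resolution solver if every run which reports ``unsatisfiable'' takes time at least the size of some refutation of that kind, divided by $\poly(n)$. There is no other restriction on what it does.

\subsection{Results}

The results depend on the density and the tightness through one number $\lambda$, which is compared with a constant $\beta_k$:
\[ \lambda=\frac{\gamma-1-\ln\gamma}{\ln(1/\rho)},\qquad\qquad \beta_k=\max_{0\le t\le1}\,(t-t^k)=\Big(1-\frac1k\Big)k^{-1/(k-1)}. \]
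Our upper bounds need the low-density condition
\begin{equation}\label{eq:low}
\ln(1/\gamma)>k(1-\gamma).
\end{equation}
It holds whenever $\gamma\le e^{-k}$, and for $k=2$ whenever $\gamma\le1/5$.

\begin{thm}\label{thm:upper}
Consider the above model, and assume (\ref{eq:low}).
\begin{enumerate}
\item[(a)] If $\lambda>\beta_k/2$, there is a quantum algorithm with expected runtime $\poly(n)$ which is correct on every instance with probability at least $1-2^{-n}$.
\item[(b)] If $0<s\le1$ and $\lambda>s\beta_k$, there is a deterministic backtracking solver whose runtime has $s$'th moment $\poly(n)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
Consider the above model, and set $\beta'_k=(1-1/k)k^{-2/(k-1)}$.
\begin{enumerate}
\item[(a)] If $0<s\le1$ and $\lambda<s\beta_k$, the runtime of every backtracking solver has $s$'th moment $n^{\Omega(n)}$.
\item[(b)] If $\lambda<\beta'_k$, every nogood solver has expected runtime $n^{\Omega(n)}$.
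\item[(c)] There is an absolute constant $k_0$ such that, if $k\ge k_0$, $d$ is a power of two and $\lambda<0.58$, every resolution solver has expected runtime $n^{\Omega(n)}$.
\end{enumerate}
\end{thm}

Under (\ref{eq:low}), the expected runtime of the best backtracking solver therefore jumps from polynomial to exponential exactly at $\lambda=\beta_k$. Quantum backtracking remains polynomial down to $\lambda=\beta_k/2$, and the case $s=1/2$ shows that no choice of tree takes the square-root bound further. We obtain a separation of $\poly(n)$ versus $n^{\Omega(n)}$ in the following ranges.
\begin{center}
\begin{tabular}{lll}
Classical solvers & Arity & Range\\\hline
backtracking & $k\ge2$ & $\beta_k/2<\lambda<\beta_k$\\
nogood & $k\ge3$ & $\beta_k/2<\lambda<\beta'_k$\\
resolution ($d$ a power of two) & $k\ge k_0$ & $\beta_k/2<\lambda<0.58$
\end{tabular}
\end{center}
For each $\gamma$ satisfying (\ref{eq:low}), each range corresponds to a nonempty interval of values of $\rho$. For example, binary CSPs with $\gamma=1/5$ and $\rho=1/50$ have $\lambda\approx0.207$, which lies between $\beta_2/2=1/8$ and $\beta_2=1/4$.

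As in~\cite{montanaro15}, the separation concerns expected time and is caused by rare instances. By Theorem~\ref{thm:upper}(b) and Markov's inequality, most instances in these ranges are easy classically too.

\subsection{Techniques}

With probability $d^{-(\lambda+o(1))n}$, an instance has just enough constraints to be unsatisfiable. We call such instances \emph{critical}. We show that their backtracking refutations have size at least $d^{(\beta_k-o(1))n}$. The constant in this exponent matters, because the quantum algorithm gains only a factor of 2 in it.

For the upper bound we must show that no other rare event costs more. After deleting variables of low degree we are left with a core, which may have any shape. The difficult cores are those too dense for a greedy algorithm but too sparse for backtracking to prune well. They ought to be satisfiable, but an algorithm which is correct on every input has to deal with the exceptions. A local defect can make a core unsatisfiable with a probability far too large to pay for exhaustive search.

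We handle this with a cluster expansion for the number of solutions. It gives a set $U$ of variables, containing the dense parts and the defects, such that \emph{every} consistent assignment to $U$ extends to a solution, even after the other domains have been cut down sharply. So either $U$ can be refuted by itself, or a solution exists in the reduced domains. We then choose the reduced domains together with the variable order, so that both backtracking trees are small.

\subsection{Other prior work}

Large average-case gaps were found in query complexity by Ambainis and de Wolf~\cite{ambainis01}. Montanaro~\cite{montanaro10} obtained them for search when the marked item follows a power law, and Anderson et al.~\cite{anderson23} extended this to decision trees. Here the input is given explicitly, and the heavy tail is derived from the model. Quantum backtracking has been refined~\cite{ambainis17} and costed on typical random instances~\cite{campbell19,brehm24}, where its advantage is at most quadratic. Cerf, Grover and Williams~\cite{cerf00} had earlier applied nested quantum search to random CSPs.

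Rare hard instances in the easy region were observed experimentally by Hogg and Williams~\cite{hogg94} and by Smith and Grant~\cite{smith95}. Jia and Moore~\cite{jia04} analysed the phenomenon for a particular colouring algorithm. Running an exponential algorithm on a rarely occurring core is a familiar route to expected polynomial time~\cite{cojaoghlan04,scott06}. A classical analogue of our threshold is the cutoff rate of sequential decoding~\cite{jacobs67}.

Counting consistent prefixes is the standard way to estimate the size of a backtracking tree~\cite{brown81}, and the constant $\beta_2=1/4$ is also the exponent in Rossman's bound for cliques in random graphs~\cite{rossman08}. Exponential lower bounds for refuting random CSPs, without sharp constants, are due to Mitchell~\cite{mitchell02} and to Xu and Li~\cite{xu06}. Our proofs use known devices: adversary games~\cite{pudlak00}, closures~\cite{alekhnovich01}, random restrictions, and Dobrushin's induction for polymer models~\cite{dobrushin96}. The constant in Theorem~\ref{thm:lower}(c) comes from $\log_2(3/2)$, as in the bound of Beck and Impagliazzo~\cite{beck13} for a different family of formulae. Our treatment of the binary encoding is close to that of~\cite{lauria17}.

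\subsection{Organisation}

Section~\ref{sec:core} analyses backtracking with random tables on an arbitrary constraint hypergraph. Section~\ref{sec:whole} uses this to prove Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:discussion} considers how the separation might be strengthened. A moment calculation and the resolution bound are in the appendices.

\subsection{Preliminaries}

We use one quantum subroutine.

\begin{thm}[Montanaro {\cite[Theorem 1 and Section 2.1]{montanaro15}}]\label{thm:qbt}
Consider a backtracking algorithm on $\poly(n)$ bits whose predicate and branching rule take time $\poly(n)$. There is a quantum algorithm which, given $t$ and $\eta$, runs in time $\sqrt t\poly(n)\log(1/\eta)$ and outputs a solution, ``none'' or ``unknown''. For every $t$, it wrongly outputs ``none'' with probability at most $\eta$. If the tree has at most $t$ vertices then, with probability at least $1-\eta$, it outputs a solution if there is one and ``none'' otherwise.
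\end{thm}

Throughout, $n$ is sufficiently large and $\eps\in(0,1/4]$ is a small rational constant. The notation $O(\eps)$ hides constants depending only on $k$ and $\rho$. All other asymptotic notation refers to $n\to\infty$ and may depend on every fixed parameter, including $\eps$. We set
\[ a=\lfloor(1-\eps)A\rfloor,\qquad L=d^\eps,\qquad\delta=\alpha\eps/5, \]
so that $L\rho^{-a}\le d$ and $A-a\le2\eps A$. We identify a constraint with its set of variables when convenient, and write $m(S)$ for the number of constraints contained in $S$. The degree of a variable is the number of constraints containing it.

If a random variable satisfies $1\le T\le2d^v$, then for any event $\mathcal E$ H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[T\one_{\mathcal E}]\le(2d^v)^\eps\,\E[T^{1-\eps}\one_{\mathcal E}]\le(2d^v)^\eps\,\E[T]\Pr[\mathcal E]^\eps.
\end{equation}

\section{Backtracking on an arbitrary hypergraph}\label{sec:core}

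Let $K$ be an instance with a set $V$ of $v\le n$ variables and with $m$ constraints. In this section its hypergraph is fixed, and only its tables are random.

A \emph{trial} $\tau$ consists of a set $X\subseteq V$ and a size $d_x$ for each $x\in X$, where $d_x$ is $d$ or a smaller power of two. A solution to the trial is a consistent assignment to $X$ which gives each $x$ a value in $[d_x]$. The trial is \emph{decisive} if $X=V$ and it has a solution, or if every $d_x$ equals $d$ and it has none. A decisive trial settles $K$. The trial with $X=V$ and full domains is always decisive.

For $S\subseteq X$, the expected number of consistent assignments to $S$ within these domains is $\rho^{-f(S)}$, where
\[ f(S)=\sum_{x\in S}\log_{1/\rho}d_x-m(S). \]
Order $X$ so as to minimise the largest value of $f$ on a prefix, and call this value $f_\tau$. The order does not depend on the tables, and dynamic programming finds it in time $2^v\poly(n)$. Let $T_\tau$ be the total number of consistent assignments to prefixes, within the given domains. Then
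\begin{equation}\label{eq:trial}
1\le T_\tau\le2d^v,\qquad\E[T_\tau]\le(n+1)\rho^{-f_\tau}.
\end{equation}
Write $T(K)$ for the minimum of $T_\tau$ over decisive trials. Algorithm~\ref{alg:core} runs all trials side by side.

\algbox{alg:core}{Solving a core}{
For $t=1,2,4,\dots$, up to the first $t\ge2d^v$, and for each trial $\tau$:
\begin{enumerate}
\item Run backtracking on $\tau$, classically or using Theorem~\ref{thm:qbt}, for a time which suffices if $T_\tau\le t$.
\item If this gives a solution and $X=V$, return it.
\item If this shows that there is no solution and every $d_x=d$, return ``unsatisfiable''.
\end{enumerate}
If nothing has been returned, solve $K$ by exhaustive search.}

\begin{lem}\label{lem:time}
The classical version of Algorithm~\ref{alg:core} is a backtracking solver with runtime at most $\poly(n)\,d^{\eps v}\,T(K)$. Except with probability $2^{-n^2/2}$, the quantum version is correct and has runtime at most $\poly(n)\,d^{\eps v}\sqrt{T(K)}$. It always halts in time $n^{O(n)}$.
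\end{lem}

\begin{proof}
There are at most $(\log_2d+3)^v$ trials, and $2^v(\log_2d+3)^v\le d^{\eps v}$. When values are written in binary, the tree of $\tau$ has $O(dT_\tau)$ vertices. Apply Theorem~\ref{thm:qbt} with $\eta=2^{-n^2}$, and take a union bound over all calls.
\end{proof}

The main result of this section is the following.

\begin{prop}\label{prop:core}
Suppose that every variable outside a set $P\subseteq V$ has degree greater than $a$. Then
\[ \E[T(K)]\le\poly(n)\,d^{2|P|}\,\rho^{-\beta_kM-O(\eps)(m+Av)},\qquad\text{where}\quad M=\min\Big\{Av,\ \frac{km-Av}{k-1}\Big\}. \]
\end{prop}

The quantity $M$ vanishes when the average degree is $A$, which is the limit of greedy search. It then grows linearly until the number of constraints reaches $Av$.

\subsection{Extending a partial solution}

Call a variable a \emph{hub} if its degree exceeds $A/\eps$. There are at most $\eps km/A$ hubs. Let $G$ be the graph on the other variables in which two are adjacent if they share a constraint. Its degrees are at most $\Delta=kA/\eps$.

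For a constraint $C$, let $g_C$ equal $1/\rho-1$ on allowed tuples and $-1$ on forbidden ones. Each value of $g_C$ has mean zero. Let $W$ be a nonempty set of vertices of $G$. A \emph{setting} for $W$ consists of:
\begin{itemize}
\item a set $\mathcal F$ of constraints, each of which meets $W$;
\item an assignment $y$ to the variables of these constraints outside $W$;
\item integers $d_x\le d$, for $x\in W$, such that each constraint in $\mathcal F$ can be given to one of its variables in $W$ with $d_x\ge L\rho^{-\ell_x}$, where $\ell_x$ is the number of constraints given to $x$.
\end{itemize}
The \emph{weight} of the setting is
\begin{equation}\label{eq:weight}
w=\sum_F\ \E_z\prod_{C\in F}g_C(y,z).
\end{equation}
Here $z$ is uniform in $\prod_{x\in W}[d_x]$, and the sum is over those $F\subseteq\mathcal F$ for which the sets $C\cap W$, $C\in F$, form a connected hypergraph covering $W$. Call $W$ \emph{bad} if some setting has $|w|>L^{-|W|/4}$. This depends only on the tables of constraints which meet $W$. We prove the next lemma in Appendix~\ref{app:moment}.

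\begin{lem}\label{lem:bad}
Each $W$ is bad with probability at most $\exp(-n^\delta|W|)$.
\end{lem}

Away from bad sets, solutions always exist.

\begin{lem}\label{lem:extend}
Let $U\subseteq V$ contain all hubs, and suppose that no subset of $V\setminus U$ is bad. Give each constraint not contained in $U$ to one of its variables outside $U$. Suppose that each $x\notin U$ receives $\ell_x$ constraints, and choose an integer $d_x$ with $L\rho^{-\ell_x}\le d_x\le d$. Then every consistent assignment $y$ to $U$ extends to a solution of $K$ in which each $x\notin U$ has a value in $[d_x]$.
\end{lem}

\begin{proof}
For $S\subseteq V\setminus U$, let $\mathcal F(S)$ be the set of constraints contained in $U\cup S$ but not in $U$. Define
\[ \Xi(S)=\E_z\prod_{C\in\mathcal F(S)}\big(1+g_C(y,z)\big)=\sum_{F\subseteq\mathcal F(S)}\E_z\prod_{C\in F}g_C(y,z). \]
This is a positive multiple of the number of consistent extensions of $y$ to $S$ within the given domains. It is enough to prove that $\Xi(V\setminus U)>0$.

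Fix $x\in S$. The sets $F$ which do not involve $x$ contribute $\Xi(S\setminus\{x\})$. For any other $F$, let $W$ be the component of $x$ in the hypergraph $\{C\setminus U:C\in F\}$. The constraints of $F$ outside this component form an arbitrary subset of $\mathcal F(S\setminus W)$, and the expectation factorises. Hence
\[ \Xi(S)=\Xi(S\setminus\{x\})+\sum_{W:\ x\in W\subseteq S}w(W)\,\Xi(S\setminus W), \]
where $w(W)$ is the weight of the setting given by $\mathcal F(W)$, $y$ and the sizes $d_x$.

We show by induction on $|S|$ that $\Xi(S)\ge\Xi(S\setminus\{x\})/2>0$, starting from $\Xi(\emptyset)=1$. The inductive hypothesis gives $\Xi(S\setminus W)\le2^{|W|}\,\Xi(S\setminus\{x\})$. Only sets $W$ which are connected in $G$ contribute, and at most $\Delta^{2j}$ of these have size $j$ and contain $x$. The sum is therefore at most
\[ \Xi(S\setminus\{x\})\sum_{j\ge1}\big(2\Delta^2L^{-1/4}\big)^j\le\tfrac12\,\Xi(S\setminus\{x\}) \]
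in absolute value, because $\Delta=O(\log n)$ and $L=n^{\Omega(1)}$.
\end{proof}

\subsection{Choosing the domains and the order}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Take a maximal family of bad sets which are pairwise disjoint and non-adjacent in $G$, and let $B^*$ be its union. Every bad set meets $B^*$ or is adjacent to it. The members of such a family depend on disjoint sets of tables, and a set $B$ has at most $n^{|B|}$ partitions. So, by Lemma~\ref{lem:bad},
\begin{equation}\label{eq:B}
\Pr[B^*=B]\le\big(n\exp(-n^\delta)\big)^{|B|}.
\end{equation}
For each fixed $B$ we will construct two trials, without looking at the tables. One of them will be decisive whenever $B^*=B$.

\paragraph{The set $U$.} Let $U_0$ consist of the hubs, $P$, $B$ and the neighbours of $B$ in $G$. Then
\begin{equation}\label{eq:U0}
A|U_0|\le\eps km+A|P|+A(\Delta+1)|B|.
\end{equation}
Start with $U=U_0$. While some $W\subseteq V\setminus U$ has $m(U\cup W)-m(U)>a|W|$, add it to $U$. When this stops, write
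\[ v_1=|U\setminus U_0|,\qquad m_1=m(U),\qquad v_2=|V\setminus U|,\qquad m_2=m-m_1. \]
By construction $m_1\ge av_1$.

The stopping condition is Hall's condition for giving each constraint not contained in $U$ to one of its variables outside $U$, with at most $a$ constraints per variable. These variables have degree greater than $a$. We can therefore let each $x\notin U$ \emph{claim} exactly $a$ of its constraints, so that each constraint $C\not\subseteq U$ has $j_C\ge1$ claimants. We have $j_C\le k$ and $\sum_Cj_C=av_2$, so
\[ M_2:=\sum_{C\not\subseteq U}\frac{k-j_C}{k-1}=\frac{km_2-av_2}{k-1} \]
lies between $0$ and $av_2$. Also $av_1\le(km_1-av_1)/(k-1)$. Thus $av_1+M_2$ is at most $Av$, and at most $(km-a(v-|U_0|))/(k-1)$. This gives
\begin{equation}\label{eq:M}
av_1+M_2\le M+2\eps Av+A|U_0|.
\end{equation}

\paragraph{The two trials.} The first trial has $X=U$ and full domains. For the second, which has $X=V$, we will choose an order of $V$. Each constraint $C\not\subseteq U$ is given to its \emph{last} claimant, so each $x\notin U$ receives $\ell_x\le a$ constraints. For $x\notin U$, let $d_x$ be the smallest permitted size which is at least $L\rho^{-\ell_x}$. Then $\log_{1/\rho}d_x\le\ell_x+\eps A+1$. For $x\in U$ set $d_x=d$.

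Suppose that $B^*=B$. If the first trial has no solution, it is decisive. Otherwise the second is decisive, by Lemma~\ref{lem:extend}.

\paragraph{The order.} Give the variables of $U_0$ time 0, give the others independent uniform times in $[0,1]$, and order by time. Let $S_t$ be the set of variables with time at most $t$, and put $J=\lceil1/\eps\rceil$.

In the second trial, a prefix contained in $U_0$ has $f\le A|U_0|$. Any other prefix $S$ satisfies $S_{t-1/J}\subseteq S\subseteq S_t$ for some $t\in\{1/J,2/J,\dots,1\}$. In that case $f(S)\le Y_t+2\eps Av$, where
\[ Y_t=A\,|S_t\cap U|+\big|\{C\not\subseteq U:\text{all claimants of $C$ are in $S_t$}\}\big|-m(S_{t-1/J}). \]
A constraint lies in $S_{t-1/J}$ with probability at least $t^k-k\eps$. By convexity in $j$, we have $t^j-t^k\le\frac{k-j}{k-1}(t-t^k)$ for $1\le j\le k$. Therefore
\begin{align*}
\E[Y_t]&\le A|U_0|+(t\,av_1-t^km_1)+\sum_{C\not\subseteq U}(t^{j_C}-t^k)+O(\eps)(m+Av)\\
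&\le A|U_0|+\beta_k(av_1+M_2)+O(\eps)(m+Av).
\end{align*}
No hub has a random time, so changing one time changes $Y_t$ by at most $3A/\eps$. By the Efron--Stein inequality, $Y_t$ has standard deviation at most $3A\sqrt v/\eps$. Hence there is a choice of times for which every $Y_t$ exceeds its mean by at most $3JA\sqrt v/\eps\le\eps Av+O(A)$. Fix such a choice. By (\ref{eq:U0}) and (\ref{eq:M}), the second trial has
\[ f_\tau\le\beta_kM+O(\eps)(m+Av)+2A|P|+2A(\Delta+1)|B|+O(A). \]
The first trial obeys the same bound. Indeed, the same calculation applies within $U$, where there are no claimed constraints and the nonnegative term $M_2$ is absent.

\paragraph{Summing over $B$.} We have $T(K)\le\sum_B\sum_\tau T_\tau\one_{B^*=B}$, where $\tau$ ranges over the two trials for $B$. By (\ref{eq:holder}), (\ref{eq:trial}) and (\ref{eq:B}), the expectation is at most the claimed bound multiplied by
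\[ \sum_B\Big(d^{2(\Delta+1)}\,n^\eps\exp(-\eps n^\delta)\Big)^{|B|}. \]
Since $d^{2(\Delta+1)}=\exp(O(\log^2n))$, this sum is at most 2.
\end{proof}

\section{From the core to the whole instance}\label{sec:whole}

Algorithm~\ref{alg:whole} solves the full instance. It removes variables of low degree, in the hope of assigning them greedily afterwards, and protects any variable for which this fails. It ends after at most $n+1$ rounds, and it is correct whenever its calls to Algorithm~\ref{alg:core} are correct.

\algbox{alg:whole}{Solving the whole instance}{
Set $P=\emptyset$, and repeat:
\begin{enumerate}
\item While some variable outside $P$ lies in at most $a$ remaining constraints, delete it and these constraints. Call the remaining instance $K_P$.
\item Apply Algorithm~\ref{alg:core} to $K_P$. If it is unsatisfiable, return ``unsatisfiable''.
\item Otherwise extend the solution, in reverse order of deletion, giving each variable a value which satisfies the constraints deleted with it.
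\item If this succeeds, return the solution. If it fails at $x$, add $x$ to $P$ and restore the instance.
\end{enumerate}}

For the analysis, imagine that a table has been drawn for every set of $k$ variables, whether or not that set carries a constraint. Call $x$ \emph{flawed} if, for some collection of at most $a$ tables involving $x$ and some assignment to their other variables, no value of $x$ is allowed by all these tables. This is independent of the hypergraph. Every variable which is ever added to $P$ is flawed. Let $\mathcal E_P$ be the event that all variables in $P$ are flawed.

\begin{lem}\label{lem:flaw}
For every set $P$, $\Pr[\mathcal E_P]\le\exp(-n^\delta|P|)$.
\end{lem}

\begin{proof}
For each variable there are $\exp(O(\log^2n))$ choices of tables and assignment. Each choice witnesses a flaw with probability at most $(1-\rho^a)^d\le\exp(-d^\eps)$. Fix a choice for every $x\in P$. Each shares a table with at most $(k-1)a$ others, so at least $|P|/(ka)$ of them use disjoint tables. Thus $\Pr[\mathcal E_P]\le\exp\big(|P|(O(\log^2n)-d^\eps/(ka))\big)$.
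\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $0<s\le1$ and $\lambda>s\beta_k$. Let $K_P$ have $v_P$ variables and $m_P$ constraints; these depend only on $P$ and the hypergraph. We will show that, for small enough $\eps$,
\[ \Phi=\sum_P\one_{\mathcal E_P}\,d^{\eps v_P}\,T(K_P)^s \]
has polynomial expectation. This is enough, by Lemma~\ref{lem:time}. Indeed, the $s$'th power of the classical runtime is at most $\poly(n)\Phi$. For $s=1/2$ the quantum algorithm is correct and takes time at most $\poly(n)\Phi$, except on an event of probability at most $(n+1)2^{-n^2/2}$, on which it takes time $n^{O(n)}$.

First average over the tables. By Jensen's inequality, (\ref{eq:holder}), Proposition~\ref{prop:core} and Lemma~\ref{lem:flaw},
\begin{equation}\label{eq:Phi}
\E[\Phi]\le\poly(n)\sum_P\exp\big(-\Omega(n^\delta)|P|\big)\ \E[\Gamma(v_P,m_P)],
\end{equation}
where
\[ \Gamma(v,m)=\exp\Big(b\min\Big\{Av,\frac{km-Av}{k-1}\Big\}+O(\eps)(m+Av)\Big),\qquad b=s\beta_k\ln(1/\rho). \]
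It remains to prove that $\E[\Gamma(v_P,m_P)]\le n^{O(|P|+1)}$.

We sum over the possible variable sets $S$ of $K_P$, noting that then $m_P=m(S)$. Write $v=|S|$ and $u=v/n$. The random variable $m(S)$ is binomial with mean at most $\gamma Anu^k\le\gamma Avu$. So, for all $r\ge1$,
\begin{equation}\label{eq:mgf}
\E[r^{m(S)}]\le\exp\big((r-1)\gamma Avu\big).
\end{equation}
In particular $\E[\Gamma(v,m(S))]=n^{O(v)}$. The sets with $v\le|P|/\eps$ therefore contribute $n^{O(|P|)}$ in total.

Now let $v>|P|/\eps$. The variables of $K_P$ outside $P$ have degree greater than $(1-\eps)A$, so we need only consider the event that $m(S)\ge(1-2\eps)Av/k$. Consider the function
\[ h(x)=x\ln(1/\gamma)-(1-\gamma)-b\min\Big\{1,\frac{kx-1}{k-1}\Big\}. \]
It is positive at $x=1/k$ by (\ref{eq:low}), and positive at $x=1$ because $\lambda>s\beta_k$. It is linear up to $x=1$ and has slope $\ln(1/\gamma)>0$ afterwards. Hence there is $\kappa>0$ such that, for all small enough $\eps$, $h(x)\ge\kappa+O(\eps)(1+x)$ whenever $x\ge(1-2\eps)/k$. Taking $x=m(S)/(Av)$, on our event we have
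\[ \Gamma(v,m(S))\le\gamma^{-m(S)}\exp\big(-(1-\gamma+\kappa)Av\big). \]
Put $q=\gamma+(1-\gamma)/u$. By the weighted AM--GM inequality, $q\ge u^{-(1-\gamma)}\ge1$. The indicator of our event is at most $q^{m(S)-Av/(2k)}$. Apply (\ref{eq:mgf}) with $r=q/\gamma$, for which $(r-1)\gamma u=1-\gamma$. The contribution of $S$ is then at most
\[ q^{-Av/(2k)}\exp(-\kappa Av)\le u^{(1-\gamma)Av/(2k)}\exp(-\kappa Av). \]
There are at most $(3/u)^v$ sets of size $v$, and $A\to\infty$. These sets together contribute at most $\exp(-\kappa Av/2)$, and the sum of this over $v\ge1$ is $o(1)$.
\end{proof}

\section{Classical lower bounds}\label{sec:lower}

Let $m_*=\lceil A(n+1)\rceil$. A \emph{critical instance} is an instance of the model conditioned on having exactly $m_*$ constraints. By Stirling's formula, this event has probability
\begin{equation}\label{eq:rare}
\exp\big(-(\gamma-1-\ln\gamma+o(1))An\big)=d^{-(\lambda+o(1))n}.
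\end{equation}
A critical instance has $d^n\rho^{m_*}\le1/d$ solutions on average, so it is unsatisfiable with probability $1-o(1)$. Theorem~\ref{thm:lower} follows at once from (\ref{eq:rare}) and the next result.

\begin{thm}\label{thm:critical}
For every fixed $\eta>0$, a critical instance has the following properties with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] Every backtracking refutation has size at least $d^{(\beta_k-\eta)n}$.
\item[(b)] Every nogood refutation has size at least $d^{(\beta'_k-\eta)n}$.
\item[(c)] If $k\ge k_0$ and $d$ is a power of two, every resolution refutation has size at least $d^{0.58n}$.
\end{enumerate}
\end{thm}

\subsection{Closed sets}

\begin{lem}\label{lem:typical}
For every $\eps$ there is $\nu>0$ such that a critical instance has the following properties with probability $1-o(1)$.
\begin{enumerate}
\item[(P1)] Uniformly over all sets $S$ of variables, $m(S)=An\big((|S|/n)^k+o(1)\big)$.
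\item[(P2)] If $|W|\le\nu n$, at most $\eps A|W|/k$ constraints have two or more variables in $W$.
\item[(P3)] Take any $j$ constraints containing a variable $x$, and any assignment to their other variables. Let $Q$ be $[d]$ or, if $d$ is a power of two, any subset obtained by fixing some bits. If $|Q|\rho^j\ge d^\eps$, then at least $|Q|\rho^j/2$ values of $x$ in $Q$ satisfy these constraints.
\end{enumerate}
\end{lem}

\begin{proof}
Each $m(S)$ is hypergeometric. By Hoeffding's inequality it differs from its mean by more than $A^{-1/4}m_*$ with probability at most $2\exp(-2\sqrt A\,n)$. A union bound over $S$ gives (P1).

For (P2), let $|W|=un$ and $j=\lceil\eps Aun/k\rceil$. At most a fraction $k^2u^2$ of all $k$-sets meet $W$ twice. So the probability that some set of this size is met twice by $j$ constraints is at most
\[ \binom{n}{un}\binom{m_*}{j}(k^2u^2)^j\le(3/u)^{un}(6k^3u/\eps)^j. \]
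If $\nu$ is small enough, this is at most $u^{j/4}$ for $u\le\nu$. The sum over sizes is $o(1)$.

In (P3) we must have $j\le A$, so there are $\exp(O(\log^2n))$ cases. In each, the number of satisfying values is binomial with mean $|Q|\rho^j$. By a Chernoff bound it is below half its mean with probability at most $\exp(-d^\eps/8)$.
\end{proof}

From now on we fix an instance with these properties. Given a constant $\xi\in(0,1)$, set
\[ \theta=k\xi^{k-1}+\eps. \]
A set $R$ of variables is \emph{closed} if each $x\notin R$ has $m(R\cup\{x\})-m(R)\le\theta A$. Every set $S$ has a smallest closed superset $\cl(S)$, obtained by adding violating variables one at a time. The map $\cl$ is monotone, and $\emptyset$ is closed.

\begin{lem}\label{lem:closure}
Uniformly over sets with $|S|\le\xi n$, we have $|\cl(S)\setminus S|=o(n)$. If $|S\cup\{x\}|\le\xi n$, then $\cl(S\cup\{x\})$ can be obtained from $\cl(S)$ by adding variables one at a time, each of which completes at most $(\theta+\eps)A$ constraints.
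\end{lem}

\begin{proof}
Take any constant $c>0$ with $k(\xi+c)^{k-1}<\theta$. Adding $\lceil cn\rceil$ violating variables to $S$ would complete more than $\theta Acn$ constraints. By (P1) it completes at most $k(\xi+c)^{k-1}Acn+o(An)$. So fewer variables are added, which proves the first claim.

It follows that $W=\cl(S\cup\{x\})\setminus\cl(S)$ has size $o(n)$. By (P2), if $W$ is nonempty, some variable of $W$ lies in at most $\eps A$ constraints which meet $W$ twice. Place it last, remove it from $W$, and repeat. In the resulting order, each variable completes at most $\eps A$ constraints involving an earlier new variable. It completes at most $\theta A$ others, because $\cl(S)$ is closed.
\end{proof}

Suppose that $\theta+2\eps\le1$. By (P3), any consistent assignment to $\cl(S)$ can be extended along this order, with at least $d^{1-\theta-\eps}/2$ consistent choices at every step.

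\subsection{Nogood learning}

\begin{lem}\label{lem:nogood}
Suppose that $\theta+2\eps\le1$. Let $z$ be a consistent assignment to a closed set $R$, and let $j$ be an integer with $0\le j\le\xi n-|R|$. Every derivation of a nogood contained in $z$ has size at least $\frac12d^{(1-\theta-2\eps)j}$.
\end{lem}

\begin{proof}
\emph{Keep} each variable--value pair independently with probability $d^{-(1-\theta-2\eps)}$. A set of $d^{1-\theta-\eps}/2$ values of a variable contains no kept value with probability at most $\exp(-d^\eps/2)$. There are only $\exp(O(\log^2n))$ cases in (P3). So, with probability at least $1/2$, all the extensions described above can be made using kept values. Assume that this happens.

We walk backwards through the derivation, starting from the given nogood. At a nogood $y$ we hold a consistent assignment to $\cl(R\cup\dom y)$ which extends both $z$ and $y$, and which uses only kept values outside $R$. Initially this assignment is $z$.

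Suppose that $y$ has fewer than $j$ variables outside $R$, and was derived using the variable $x$. Extend our assignment to $\cl(R\cup\dom y\cup\{x\})$, and let $c$ be the value of $x$. As $y\cup\{x=c\}$ is consistent, it contains an earlier nogood $y'$. Move to $y'$, and restrict the assignment to $\cl(R\cup\dom y')$.

The walk cannot continue for ever, and the number of variables outside $R$ grows by at most one per step. It therefore reaches a nogood with exactly $j$ variables outside $R$, all with kept values. Any fixed nogood has this property with probability at most $d^{-(1-\theta-2\eps)j}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(b)]
Take $R=\emptyset$, $\xi=k^{-2/(k-1)}$ and $j=\lfloor\xi n\rfloor$. Then $\theta=1/k+\eps$, and the size is at least $d^{(\beta'_k-3\eps)n}$. Choose $\eps$ small enough.
\end{proof}

\subsection{Backtracking}

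A path in a tree never forgets a variable. This lets us use the larger number of choices available near the root.

\begin{proof}[Proof of Theorem~\ref{thm:critical}(a)]
Set $\xi_i=(i+1)\eps$ and $\theta_i=k\xi_i^{k-1}+\eps$, and let $\cl_i$ be the corresponding closure. Let $I$ be the largest integer with $\theta_I+3\eps\le1$; for small $\eps$ we have $I\ge1$. We follow a random path from the root down to depth $\lfloor I\eps n\rfloor$. Phase $i$ consists of the steps which reach depths in $((i-1)\eps n,\,i\eps n]$.

Let $R_0=\emptyset$. At a vertex $y$ in phase $i$, we hold a consistent assignment to $\cl_i(R_{i-1}\cup\dom y)$ which extends $y$. Let $R_i$ be this set at the end of the phase. It is also closed for $\cl_{i+1}$. By Lemma~\ref{lem:closure} and induction on $i$, the set has at most $i\eps n+o(n)$ elements throughout phase $i$. When the tree branches on $x$, we extend the assignment to $\cl_i(R_{i-1}\cup\dom y\cup\{x\})$, choosing each new value uniformly among the consistent ones. We then take the branch given by the value of $x$.

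The path never reaches a leaf. Its vertices are consistent, and by Lemma~\ref{lem:nogood} with $j=\lfloor\eps n/2\rfloor$, a nogood contained in one of them needs a derivation of size at least $\frac12d^{\eps j}>2^n$.

Fix a vertex at the final depth. A variable on which its path branches in phase $i$ receives its value in phase $i$ or earlier, from at least $d^{1-\theta_i-\eps}/2$ equally likely choices. The probability of reaching this vertex is therefore at most
\[ \prod_{i=1}^I\big(2d^{-(1-\theta_i-\eps)}\big)^{\eps n-1}. \]
So the tree has at least $d^{(\Sigma-o(1))n}$ internal vertices, where $\Sigma=\sum_{i=1}^I\eps(1-\theta_i-\eps)$. As $\eps\to0$,
\[ \Sigma\to\int_0^{k^{-1/(k-1)}}(1-kt^{k-1})\,dt=\beta_k.\qedhere \]
\end{proof}

Part (c) is proved in Appendix~\ref{app:resolution}.

\section{Strengthening the separation?}\label{sec:discussion}

There are three natural directions in which our results stop short.

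\begin{enumerate}
\item \emph{Arbitrary classical algorithms.} A superpolynomial lower bound for all classical algorithms would imply $\mathrm P\ne\mathrm{NP}$. We do have a reduction. By (\ref{eq:rare}), any solver with expected runtime $n^{o(n)}$ in our model has expected runtime at most $d^{(\lambda+o(1))n}$ on critical instances. The quantum algorithm works for $\lambda$ arbitrarily close to $\beta_k/2$. A classical algorithm which matched it would thus solve typical critical instances in about the square root of the time needed by the best backtracking solver, while remaining correct on all inputs. We know of no such algorithm.

\item \emph{Learning at small arity.} For binary CSPs we have $\beta'_2=\beta_2/2$, so Theorem~\ref{thm:lower}(b) just fails to give a separation. Any improvement in the exponent of Theorem~\ref{thm:critical}(b) would give one. Our bound for general resolution needs large arity and the binary encoding. It does not cover the encoding with one boolean variable per value.

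\item \emph{Random $k$-SAT.} The separation uses the fact that a tight constraint adds much to the cost of search and little to the improbability of the instance. A single clause is a very loose constraint, and our argument does not apply to uniformly random $k$-SAT at a fixed density. It is open whether that distribution separates quantum backtracking from all classical backtracking solvers.
\end{enumerate}

\appendix

\section{Proof of the bound on bad sets}\label{app:moment}

Here we prove Lemma~\ref{lem:bad}. Fix a setting for $W$, and let $p=2\lfloor L^{1/4}/4\rfloor$. By (\ref{eq:weight}),
\[ w^p=\E_{z^1,\dots,z^p}\ \sum_{F_1,\dots,F_p}\ \prod_{i=1}^p\ \prod_{C\in F_i}g_C(y,z^i). \]
Fix $z^1,\dots,z^p$ and average over the tables. Each term becomes a product of moments of a single entry $g$. These moments are
\[ \E[g^j]=(1-\rho)\Big(\Big(\frac{1-\rho}\rho\Big)^{j-1}+(-1)^j\Big), \]
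which vanish for $j=1$ and are always nonnegative, as $\rho\le1/2$.

Suppose that, for some $x\in W$, a value $z^i_x$ occurs only once among $z^1_x,\dots,z^p_x$. Some constraint in $F_i$ contains $x$, and the corresponding entry appears only once in the product. So every term vanishes. We may therefore assume that the number $b_x$ of distinct values of each $x$ is at most $p/2$.

As the terms are nonnegative, we can enlarge the sum to all subsets $F_1,\dots,F_p$ of $\mathcal F$. Let $b_C$ be the number of distinct tuples given to $C$ by the $p$ assignments. Then $b_C\ge b_x$ for each $x\in C\cap W$, and the enlarged sum is
\[ \E\prod_{i=1}^p\prod_{C\in\mathcal F}\big(1+g_C(y,z^i)\big)=\prod_{C\in\mathcal F}\rho^{b_C-p}\le\prod_{x\in W}\rho^{-\ell_x(p-b_x)}\le\prod_{x\in W}(d_x/L)^{p-b_x}. \]
For each $x$ there are at most $p^p$ patterns of equalities among $z_x^1,\dots,z_x^p$. A pattern with $b_x$ classes has probability at most $d_x^{\,b_x-p}$. Hence $\E[w^p]\le(p^pL^{-p/2})^{|W|}$, and Markov's inequality gives
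\[ \Pr\big[|w|>L^{-|W|/4}\big]\le\big(pL^{-1/4}\big)^{p|W|}\le2^{-p|W|}. \]
At most $A|W|/\eps$ constraints meet $W$, so the number of settings is at most
\[ 2^{A|W|/\eps}\,d^{kA|W|/\eps}\,d^{|W|}=\exp\big(O(|W|\log^2n)\big). \]
Since $p=\Omega(n^{\alpha\eps/4})$ and $\delta=\alpha\eps/5$, a union bound proves the lemma.

\section{The lower bound for resolution}\label{app:resolution}

Here we prove Theorem~\ref{thm:critical}(c). Let $d=2^b$. Take $\xi=1-k^{-1/2}$, $\theta=k\xi^{k-1}+\eps$ and $\sigma=\theta+3\eps$. We can make $\sigma$ arbitrarily small by taking $k$ large and $\eps$ small. Assume that $\sigma\le1/2$.

Choose a random restriction as follows. The first $\lceil\sigma b\rceil$ bits of each variable are free. Each other bit is independently fixed to 0, fixed to 1 or left free, with probability $1/3$ each. For a clause $D$, let $S(D)$ be the set of variables which have fewer than $\sigma b$ free bits not mentioned in $D$. For the empty clause this set is empty.

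We claim that, for every restriction, every refutation contains a clause $D$ which is not satisfied by the restriction and has $|S(D)|=\lfloor\xi n\rfloor$. To see this, walk backwards from the empty clause. At a clause $D$ we maintain two invariants. First, the restriction does not satisfy $D$. Second, we hold a consistent assignment to $\cl(S(D))$ which agrees with the restriction and makes no literal of $D$ true.

The clause $D$ cannot encode a forbidden tuple. If it did, all its variables would be in $S(D)$ and our assignment would contain that tuple. So $D$ was derived by resolving on some bit of a variable $x$. Suppose that $|S(D)|<\lfloor\xi n\rfloor$.

If the bit is fixed, or if $x\in\cl(S(D))$, it already has a value. Otherwise give it the value 0, and extend our assignment to $\cl(S(D)\cup\{x\})$ in the order given by Lemma~\ref{lem:closure}. Each new variable must agree with the restriction and with the chosen bit, and must falsify its literals in $D$. As it lies outside $S(D)$, these conditions leave at least $\sigma b-1$ of its bits open. They therefore define a set $Q$ of at least $d^\sigma/2$ values. The variable completes at most $(\theta+\eps)A$ constraints, so (P3) supplies a consistent value in $Q$.

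In either case, move to the premise $D'$ whose literal on the resolved bit is false. The closed set on which our assignment is defined contains $S(D')$. Restricting the assignment to $\cl(S(D'))$ restores the invariants. The walk is finite and $|S(D')|\le|S(D)|+1$, so the claim follows.

Now fix a clause $D$ and a set $S$ of $\lfloor\xi n\rfloor$ variables. For each random bit, call one of its three outcomes \emph{unfavourable}. For a bit mentioned in $D$ this is the outcome which satisfies $D$, and for any other bit it is being left free. If $D$ is not satisfied and $S(D)=S$, then each variable in $S$ has fewer than $\sigma b$ unfavourable outcomes. These events are independent for different variables. Each has probability at most
\[ \sum_{j\le\sigma b}\binom bj(2/3)^{b-\lceil\sigma b\rceil}\le2^{H(\sigma)b}\,(2/3)^{(1-\sigma)b-1}, \]
where $H$ is the binary entropy. A union bound over the clauses and over the at most $2^n$ sets $S$ shows that the refutation has size at least
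\[ d^{\,\xi\left((1-\sigma)\log_2(3/2)-H(\sigma)-o(1)\right)n}. \]
As $k\to\infty$ and $\eps\to0$, the coefficient of $n$ in the exponent tends to $\log_2(3/2)>0.58$.

\end{document}
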